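\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\GSL}{\textsc{GradedSL}}
\newcommand{\PTime}{\textsc{PTime}}
\newcommand{\ExpTime}{\textsc{ExpTime}}
\newcommand{\Ex}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Al}[1]{[\![#1]\!]}
\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\Ac}{\mathrm{Ac}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Next}{\mathsf{X}}
\newcommand{\Until}{\mathsf{U}}
\newcommand{\poly}{\mathrm{poly}}

\title{Model Checking Extended Graded Modalities:\\ A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

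\begin{document}
\maketitle

\begin{abstract}
Graded Strategy Logic (\GSL) can say that at least $g$ tuples of strategies have a given property, where $g$ is a natural number, $\aleph_0$, $\aleph_1$ or $2^{\aleph_0}$. Aminof, Malvone, Murano and Rubin showed that its model-checking problem is decidable. For the infinite grades they invoke a theorem that rests on the composition method and on descriptive set theory. We replace that theorem by a short argument about runs of a tree automaton. We also recover the complexity bounds. The problem is non-elementary, as it already is without grades. It is in $k$\ExpTime\ for sentences with finite grades and quantifier-block rank $k\ge1$. It is \PTime-complete in the size of the model when the sentence, the agents and the actions are fixed. The original statement does not restrict the actions, but this restriction cannot be dropped unless $\mathrm{P}=\mathrm{NP}$.
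\end{abstract}

\section{Introduction}

Strategy Logic (SL) adds to linear-time temporal logic the means to quantify over strategies and to hand them to agents~\cite{CHP10,MMPV14}. Its graded extension \GSL, due to Aminof, Malvone, Murano and Rubin~\cite{AMMR}, also counts strategies: $\Ex{\bar x}^{\ge g}\psi$ holds when at least $g$ tuples satisfy $\psi$. The main theorem of~\cite{AMMR} says that model checking this logic is decidable, and gives three complexity bounds.

The proof there translates formulas into tree automata. Its difficult step concerns the uncountable grades, and is delegated to a theorem of B\'ar\'any, Kaiser and Rabinovich~\cite{BKR10}: over finitely branching trees, the quantifier ``there are uncountably many sets'' can be eliminated from monadic second-order logic (MSO). That theorem is proved with Shelah's composition method, a case analysis of the ways in which uncountably many solutions can arise, and results from descriptive set theory.

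We replace all of this by one criterion, Lemma~\ref{lem:split}. Call a pair of a node and an automaton state a configuration. Roughly, the automaton accepts uncountably many labelings of a given tree exactly when it can reach a set of configurations from each of which it accepts \emph{two} labelings while keeping a branch inside the set. Repeating the binary choice gives continuum many labelings. For the converse, we discard countably many labeled subtrees and follow a branch that meets none of them. There are no cases, and the criterion is an MSO sentence as it stands. Our upper bounds use only three classical facts about tree automata, all of which~\cite{AMMR} uses too. As in that paper, the non-elementary lower bound is inherited from SL.

Our Theorem~\ref{thm:main} differs from the original statement in two places. First, for finite grades and quantifier-block rank $k\ge1$, the bound in~\cite{AMMR} is $(k+1)$\ExpTime, and $k$\ExpTime\ if the sentence begins with a block. We obtain $k$\ExpTime\ in both cases, even with grades in binary. Second, \cite{AMMR} asserts a polynomial bound in the size of the model without qualification. We prove it for fixed sets of agents and actions, and show that when the actions are part of the input the problem is NP-hard for a fixed sentence with two agents. The unqualified assertion would therefore imply $\mathrm{P}=\mathrm{NP}$.

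\medskip\noindent{\bf Related work.}
The closest works are~\cite{AMMR} and~\cite{BKR10}. The encoding of assignments as trees and the automata for the Boolean and temporal operators come from~\cite{MMPV14}. The treatment of finite grades by copies comes from~\cite{AAMAS,AMMR}, and the passage through MSO for infinite grades from~\cite{AMMR}. The test we use for $\aleph_0$ is the usual one, cf.~\cite{BKR10}.

Niwi\'nski~\cite{Niw91} proved that a regular tree language is countable or has the size of the continuum, and that one can decide which. Nested quantifiers need such a result relative to an arbitrary parameter tree. For infinite words this is due to Kuske and Lohrey~\cite{KL08}. The recent complexity analysis of Wang and Wang~\cite{WW} treats the uncountability quantifier on infinite words and leaves its complexity on infinite trees open. Carayol and Serre~\cite{CS17} count the accepting branches of a run, rather than accepted labelings.

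Our criterion is a relative of the two-loop patterns that detect uncountability in B\"uchi automata (see, e.g., \cite{LP18}). Its proof adapts two classical ideas, the condensation argument and the Cantor scheme~\cite{Kec95}. What we believe to be new is this criterion and its proof for trees with a parameter, together with Lemma~\ref{lem:void}. We claim no priority for the NP-hardness: to our recollection, the polynomial bound for plain SL was already challenged by Gardy~\cite{Gar17}.

\medskip\noindent{\bf Outline.}
Section~\ref{sec:logic} recalls the logic. Section~\ref{sec:ill} contains two observations that matter only for complexity. Section~\ref{sec:mc} proves the criterion and then the theorem. Section~\ref{sec:concl} lists open questions.

\section{Graded Strategy Logic}\label{sec:logic}

We recall the definitions of~\cite{AMMR}.

\subsection{Models}

\begin{definition}
A \emph{concurrent game structure} $\cG=\langle \mathrm{AP},\Ag,\Ac,\St,s_I,\mathsf{ap},\mathsf{tr}\rangle$ has finite non-empty sets of propositions, agents, actions and states, an initial state $s_I$, and a labeling $\mathsf{ap}:\St\to2^{\mathrm{AP}}$. For each \emph{decision} in $\Ac^{\Ag}$, the table $\mathsf{tr}$ gives a map $\St\to\St$.
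\end{definition}

The \emph{successors} of a state are its images under these maps. A \emph{history} from $s$ is a finite sequence of states that starts at $s$ and proceeds by successors. A \emph{strategy} from $s$ maps the histories from $s$ to actions. Strategies are compared as functions, so a difference on a history that is never played still counts.

\subsection{Syntax}

\begin{definition}
The formulas of \GSL\ are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\Next\varphi\mid\varphi\,\Until\,\varphi\mid\Ex{\bar x}^{\ge g}\varphi\mid(\alpha,x)\varphi .
\]
Here $p$ is a proposition, $\alpha$ an agent, $x$ a variable, $\bar x$ a non-empty tuple of distinct variables, and $g\in\mathbb N\cup\{\aleph_0,\aleph_1,2^{\aleph_0}\}$. Finite grades may be written in binary.
\end{definition}

The universal quantifier $\Al{\bar x}^{<g}$ abbreviates $\neg\Ex{\bar x}^{\ge g}\neg$, and we omit the grade $1$. A formula is a \emph{sentence} if every temporal operator lies under a binding $(\alpha,x)$ for each agent $\alpha$, and the innermost such binding lies under a quantifier for $x$. A \emph{block} is a maximal string of consecutive quantifiers, all existential or all universal. The \emph{(quantifier-)block rank} is the nesting depth of blocks.

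\subsection{Semantics}

An \emph{assignment} $\chi$ from $s$ gives each variable and each agent a strategy from $s$. The strategies of the agents produce a \emph{play} $\pi_0\pi_1\cdots$ with $\pi_0=s$. After $i$ steps, the assignment from $\pi_i$ is $\chi_i$, where $\chi_i(e)(h)=\chi(e)(\pi_0\cdots\pi_{i-1}h)$. Propositions and Boolean connectives have their usual meaning, and:
\begin{itemize}
\item $\chi,s\models\Next\psi$ iff $\chi_1,\pi_1\models\psi$;
\item $\chi,s\models\psi_1\,\Until\,\psi_2$ iff, for some $i\ge0$, $\chi_i,\pi_i\models\psi_2$ and $\chi_j,\pi_j\models\psi_1$ for all $j<i$;
\item $\chi,s\models(\alpha,x)\psi$ iff $\chi[\alpha\mapsto\chi(x)],s\models\psi$;
\item $\chi,s\models\Ex{\bar x}^{\ge g}\psi$ iff $\chi[\bar x\mapsto\bar\sigma],s\models\psi$ for at least $g$ tuples $\bar\sigma$ of strategies from $s$.
\end{itemize}
\emph{Model checking} asks whether a given sentence holds at the initial state of a given structure.

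Bindings can be resolved in advance. Rename variables so that none is quantified twice. At each temporal operator of a sentence, the innermost bindings define a map $f$ from agents to variables. Write the operator as $\Next_f$ or $\Until_f$, let it follow the play in which each agent $\alpha$ uses $\chi(f(\alpha))$, and erase the bindings. Also expand universal quantifiers, cancel double negations, and replace each $\Ex{\bar x}^{\ge0}\psi$ by $\mathsf{true}$. We call the result the \emph{normal form}. Its blocks are existential, its grades are positive, and its block rank is no larger than before.

\section{Illustrating \GSL: colorings and innermost grades}\label{sec:ill}

Our first observation explains why the polynomial bound needs a hypothesis on the actions.

\begin{proposition}\label{prop:np}
There is a sentence with two agents and all grades $1$ whose model-checking problem is NP-hard when the set of actions is part of the input.
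\end{proposition}

\begin{proof}
Take a loop-free graph with vertex set $Z$, where $|Z|\ge3$, and any surjection $\kappa:Z\to\{1,2,3\}$. The agents are $\alpha,\beta$, the actions are the vertices, and the states are the vertices together with $s_I$ and five sinks $e,e',c_1,c_2,c_3$. Each sink is labeled by its own name. From $s_I$, the decision $(u,v)$ leads to $u$ if $u=v$, to $e$ if $uv$ is an edge, and to $e'$ otherwise. From any vertex it leads to $c_{\kappa(u)}$. Put $C_i(y)=(\alpha,y)(\beta,y)\Next(\alpha,x)(\beta,x)\Next c_i$, and consider
\[
\Ex{x}\Al{y,z}\Big(\big((\alpha,y)(\beta,z)\Next e\big)\to\bigwedge_{i=1}^3\neg\big(C_i(y)\wedge C_i(z)\big)\Big).
\]
A strategy $x$ defines the coloring $u\mapsto\kappa(x(s_Iu))$, and every coloring arises in this way. The formula $C_i(y)$ says that the vertex $y(s_I)$ has color $i$, and the premise says that $y(s_I)$ and $z(s_I)$ are adjacent. So the sentence holds iff the graph is 3-colorable.
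\end{proof}

Our second observation is that an innermost block cannot count. It serves only to save one exponential.

\begin{lemma}\label{lem:void}
Let $\wp\psi$ be in normal form, with $\wp$ a block and $\psi$ quantifier-free. If $|\Ac|\ge2$, then changing all grades in $\wp$ to $1$ gives an equivalent formula. If $|\Ac|=1$ and some grade exceeds $1$, then $\wp\psi$ is false.
\end{lemma}

\begin{proof}
With one action there is only one strategy, so assume $|\Ac|\ge2$. The \emph{cone} of a history $h$ consists of its extensions, $h$ included. Call $h$ \emph{idle} for $(\psi,\chi)$ if no change to the strategies of $\chi$ within this cone affects the truth of $\psi$. Extensions of idle histories are idle. We show by induction on $\psi$, for all states and assignments, that every history $h$ has an idle extension.

Propositions and negations are immediate, and for a disjunction we extend twice. Let $\psi$ be $\Next_f\psi_1$ or $\psi_1\,\Until_f\,\psi_2$, with play $\pi$. If $h$ has only one infinite continuation, then the actions chosen in its cone affect no play, so $h$ is idle. Otherwise, extend $h$ so that it is not a prefix of $\pi$. Changes in its cone now preserve $\pi$. They also preserve $\chi_i$, except for the finitely many $i$ such that $\pi_0\cdots\pi_i$ is a prefix of $h$. For each such $i$ and each immediate subformula $\psi_j$ in turn, extend $h$ until its suffix from position $i$ is idle for $(\psi_j,\chi_i)$. The result is idle for $(\psi,\chi)$.

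Cones are infinite. So whenever $\psi$ holds, any one strategy can be altered in $2^{\aleph_0}$ ways, with the others fixed, and $\psi$ still holds. The grades of $\wp$ can therefore be lowered to $1$ one at a time, from the inside out.
\end{proof}

\section{Model-checking \GSL}\label{sec:mc}

We first show how to count the labelings accepted by an automaton, and then translate formulas into automata.

\medskip\noindent{\bf Automata Theory.}
Alphabets are finite, and every letter has an arity $d\ge1$. In a \emph{$\Sigma$-tree}, a node whose letter has arity $d$ has $d$ ordered children. Branches are infinite. For a finite set $\Gamma$, the alphabet $\Sigma\times\Gamma$ inherits the arities of $\Sigma$. A $(\Sigma\times\Gamma)$-tree is thus a pair $(t,\lambda)$, where $\lambda$ labels the nodes of the $\Sigma$-tree $t$ by elements of $\Gamma$.

An \emph{alternating parity tree automaton} (APT) has finitely many states, an initial state, and a priority for each state. Its transition $\delta(q,a)$ is a positive Boolean combination of moves $(i,q')$, meaning ``continue at child $i$ in state $q'$''. A run is \emph{accepting} if, on each of its infinite paths, the least priority that occurs infinitely often is even. The size $|\cA|$ of an APT $\cA$ is that of its transition table. The automaton is \emph{nondeterministic} (an NPT) if each transition is a disjunction of terms $(1,q_1)\wedge\dots\wedge(d,q_d)$. Its runs are then labelings of the input tree by states. An APT is complemented by dualizing its transitions and adding $1$ to its priorities. An NPT over $\Sigma\times\Gamma$ is projected to $\Sigma$ by guessing the $\Gamma$-component.

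We use three classical facts. They are often stated for a single arity, to which our setting reduces by padding.
\begin{itemize}
\item[(A)] From an MSO sentence about $\Sigma$-trees one can compute an NPT that accepts exactly its models~\cite{Rab69,Tho90}.
\item[(B)] An APT $\cA$ with $m$ states has an equivalent NPT with $2^{\poly(m)}$ states and $\poly(m)$ priorities. If arities are at most $d$, it is computable in time $\poly(|\cA|)\cdot2^{\poly(m,d)}$~\cite{MS95}.
\item[(C)] Whether an APT $\cA$ with $j$ priorities accepts the unwinding of a finite labeled graph $H$ is decidable in time $(|\cA|\,|H|)^{O(j)}$, by solving a parity game on their product~\cite{EJ91,KVW00}.
\end{itemize}

\subsection{Counting Accepted Labelings}

Fix an NPT $\cN$ over $\Sigma\times\Gamma$ and a $\Sigma$-tree $t$. We want to determine the size of
\[
W(t)=\{\lambda:\cN\text{ accepts }(t,\lambda)\}.
\]
A \emph{piece} at a node $v$ is a $\Gamma$-labeling $\lambda$ of the subtree rooted at $v$. Its restriction to the subtree at a descendant $w$ is written $\lambda|w$. A \emph{configuration} is a pair $(v,q)$ of a node and a state, and the initial configuration pairs the root with the initial state. A \emph{solution} from $(v,q)$ is a pair $(\lambda,\rho)$, where $\lambda$ is a piece at $v$ and $\rho$ is an accepting run on the subtree at $v$ so labeled, with $\rho(v)=q$. The solution \emph{visits} the configurations $(w,\rho(w))$.

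\begin{definition}
A \emph{thread} from $(v,q)$ is a solution $(\lambda,\rho)$ from $(v,q)$ together with a branch $\pi$ from $v$ on which every priority that occurs does so infinitely often. It \emph{stays in} a set $P$ of configurations if $(w,\rho(w))\in P$ for all $w\in\pi$. The set $P$ is \emph{splitting} if from each of its members there are two threads that stay in $P$ and have different pieces.
\end{definition}

The least priority on the branch of a thread is even. Restricting a thread to the subtree at a node of its branch gives a thread. So does restricting any solution, with any chosen branch, to the subtree at a sufficiently deep node of that branch.

\begin{lemma}\label{lem:split}
The following are equivalent:
\begin{enumerate}
\item $W(t)$ is uncountable;
\item some solution from the initial configuration visits a member of a splitting set;
\item $|W(t)|=2^{\aleph_0}$.
\end{enumerate}
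\end{lemma}

\begin{proof}
{\bf $1\Rightarrow2$.} A thread $(\lambda,\rho,\pi)$ \emph{avoids} a set $K$ of pieces if $\lambda|w\notin K$ for all $w\in\pi$. Let
\[
P=\{c:\text{every countable set of pieces is avoided by some thread from }c\}.
\]
For each of the countably many configurations $c\notin P$, choose a countable set $K_c$ that no thread from $c$ avoids. Let $K$ be the closure of $\bigcup_{c\notin P}K_c$ under the rule: add a piece at $v$ once its restrictions to all children of $v$ are present. Since $\Gamma$ and the arities are finite, $K$ is countable.

Every thread that avoids $K$ stays in $P$. Indeed, if a configuration $c$ on its branch were outside $P$, restricting the thread there would give a thread from $c$ that avoids $K_c$.

It follows that $P$ is splitting. From $c\in P$, take a thread that avoids $K$, say with piece $\lambda$, and then a thread that avoids $K\cup\{\lambda\}$.

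Finally, as $W(t)$ is uncountable, there is a solution $(\lambda,\rho)$ from the initial configuration with $\lambda\notin K$. By closure, a piece outside $K$ restricts at some child to a piece outside $K$. So there is a branch with $\lambda|w\notin K$ at all its nodes $w$. Restricting to a sufficiently deep node of this branch gives a thread that avoids $K$. Hence $(\lambda,\rho)$ visits $P$.

\smallskip
{\bf $2\Rightarrow3$.} Let $P$ be the splitting set. For each $c\in P$, fix two threads $(\lambda_i,\rho_i,\pi_i)$ from $c$, for $i=0,1$, that stay in $P$, and a node $u$ with $\lambda_0(u)\ne\lambda_1(u)$. On each $\pi_i$ choose an \emph{exit} node that is deeper than $u$ and strictly below an occurrence of the least priority of $\pi_i$.

Let $b_1b_2\cdots\in\{0,1\}^\omega$. Start with the solution given by~2, and put a marker on a node where it visits $P$. At stage $j$ the marked node carries some $c\in P$. Replace the labeling and the run on its subtree by those of thread number $b_j$ of $c$, and move the marker to the exit of that thread. The marker descends, so the process converges to a labeling of $t$ with a run on it.

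This run is accepting. A branch that misses some marked node eventually follows a single solution. The branch through all marked nodes is, after a finite prefix, a concatenation of finite paths, each with even least priority. The least priority occurring infinitely often on it is the least priority of one of these paths, so it is even.

If two bit sequences first differ at stage $j$, the resulting labelings differ at the node $u$ of that stage, because all later changes are deeper than $u$. Thus $|W(t)|\ge2^{\aleph_0}$, and equality holds because $t$ has countably many nodes.

\smallskip
The implication $3\Rightarrow1$ is trivial.
\end{proof}

\begin{lemma}\label{lem:count}
Given $\cN$ and $g\in\{\aleph_0,\aleph_1,2^{\aleph_0}\}$, one can compute an NPT that accepts $\{t:|W(t)|\ge g\}$.
\end{lemma}

\begin{proof}
By (A) it suffices to define this set in MSO. Pieces, runs and branches are tuples of sets of nodes. So is a set $P$ of configurations, with one set $\{v:(v,q)\in P\}$ for each state $q$. The definitions of solution, thread and splitting set therefore translate directly into MSO, and so does condition~2 of Lemma~\ref{lem:split}. This settles $\aleph_1$ and $2^{\aleph_0}$.

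For $\aleph_0$, the set $W(t)$ is infinite iff, for every finite set $F$ of nodes, two different members of $W(t)$ agree on $F$. One direction is the pigeonhole principle. The other holds because finitely many labelings are told apart by finitely many nodes. Finiteness of $F$ is expressible: by K\"onig's lemma, it means that no branch consists entirely of ancestors of members of $F$.
\end{proof}

\subsection{From Logic to Automata}

Fix $\cG$ and a sentence $\varphi$ in normal form, with set of variables $V$. Let $\ell$ be their total size. Write $E_k$ for any quantity bounded by $\exp_k(\poly(\ell))$, where $\exp_0(n)=n$, $\exp_{k+1}(n)=2^{\exp_k(n)}$, and the polynomial depends only on $k$.

Number the successors of each state $s$ by $1,\dots,d(s)$. The \emph{view} of $s$ is a letter of arity $d(s)$. It records which propositions of $\varphi$ hold at $s$, and the number of the successor that each decision selects. Let
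\[
\Sigma=\{\text{views of states of }\cG\}\times\Ac^V .
\]

\begin{definition}
The \emph{encoding} of an assignment $\chi$ from $s$ is the $\Sigma$-tree with one node for each history $h$ from $s$. This node carries the view of the last state of $h$ and the actions $\chi(x)(h)$ for $x\in V$.
\end{definition}

The $n$-tuples of strategies from $s$ are exactly the $\Ac^n$-labelings of this tree. The subtree at a prefix $\pi_0\cdots\pi_i$ of a play encodes $\chi_i$.

\begin{lemma}\label{lem:apt}
For every subformula $\theta$ of $\varphi$ one can compute, from $\theta$, $\Ac$ and $\Sigma$ alone, an APT $\cA_\theta$ such that, for all $s$ and $\chi$, it accepts the encoding of $\chi$ iff $\chi,s\models\theta$.

If $\theta$ has finite grades and block rank at most $k$, then $\cA_\theta$ has $E_k$ states and is computed in time $E_{\max(k,1)}$. If moreover $\theta$ begins with a quantifier, then $\cA_\theta$ has $E_{k-1}$ priorities.
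\end{lemma}

\begin{proof}
We use induction on $\theta$. A proposition is read off the view, and negation is dualization. For the other connectives, take the disjoint union of the automata for the immediate subformulas, with initial states $q_1$ and (if there are two) $q_2$. Add a new initial state $q$ of odd priority, with
\[
\delta(q,a)=
\begin{cases}
\delta(q_1,a)\vee\delta(q_2,a)&\text{for }\psi_1\vee\psi_2,\\
(i,q_1)&\text{for }\Next_f\psi_1,\\
\delta(q_2,a)\vee\big(\delta(q_1,a)\wedge(i,q)\big)&\text{for }\psi_1\,\Until_f\,\psi_2.
\end{cases}
\]
Here $i$ is the successor selected when each agent $\alpha$ plays the action that the letter $a$ gives to $f(\alpha)$.

\smallskip
{\bf Case of an infinite grade.} Let $\theta=\Ex{x_1,\dots,x_n}^{\ge g}\psi$. Make $\cA_\psi$ read the actions of $x_1,\dots,x_n$ from an extra component $\Gamma=\Ac^n$, and turn it into an NPT by (B). If $t$ encodes $\chi$, then $W(t)$ is the set of tuples that $\theta$ counts. Apply Lemma~\ref{lem:count}.

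\smallskip
{\bf Case of finite grades.} Let $\theta=\Ex{\bar x_1}^{\ge g_1}\cdots\Ex{\bar x_r}^{\ge g_r}\psi$, with all $g_i$ finite and $r$ maximal, and put $M=g_1\cdots g_r$. If $\psi$ is quantifier-free, then by Lemma~\ref{lem:void} either $\theta$ is false or we may assume $M=1$.

By the semantics, $\theta$ holds iff there are tuples of strategies $\bar\sigma_{j_1\dots j_i}$, for $1\le i\le r$ and $1\le j_1\le g_1,\ \dots,\ 1\le j_i\le g_i$, such that:
\begin{itemize}
\item tuples whose indices differ only in the last place are distinct; and
\item for each of the $M$ sequences $j_1\dots j_r$, the formula $\psi$ holds when every $\bar x_i$ is given the value $\bar\sigma_{j_1\dots j_i}$.
\end{itemize}
Write these strategies, at most $|V|M$ in all, on an extra component $\Gamma$. An APT checks the second condition with $M$ copies of $\cA_\psi$. For each of the at most $rM^2$ inequalities in the first condition, it uses one state of odd priority that searches for a node where the two tuples differ. Apply (B) to the conjunction and project $\Gamma$ away.

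\smallskip
It remains to verify the bounds when all grades are finite. In the last case, $\psi$ has block rank at most $k-1$. Moreover $M=1$ if $k=1$, and $M\le2^\ell$ always, so $M$ is $E_{k-1}$. The APT given to (B) thus has $E_{k-1}$ states, at most $|\Sigma|\,|\Ac|^{|V|M}$ letters, size $E_k$, and arities at most $\ell$. The resulting NPT has $E_k$ states and $E_{k-1}$ priorities, and is computed in time $E_k$. Each of the at most $\ell$ Boolean and temporal steps adds at most one state, whose transitions copy those of $q_1$ and $q_2$ at most once. Together these steps cost only a polynomial in $\ell$, $|\Sigma|$ and the sizes of the automata they start from, and $|\Sigma|$ is $E_1$.
\end{proof}

The argument in~\cite{AMMR} charges one exponential per block without counting the copies. Their number $M$ can be exponential even for unary grades. This matters only in an innermost block, which is the reason for Lemma~\ref{lem:void}. Without that lemma, the proof below gives $(k+1)$\ExpTime\ in item~3.

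\begin{theorem}\label{thm:main}
Model checking \GSL, with all grades in $\mathbb N\cup\{\aleph_0,\aleph_1,2^{\aleph_0}\}$ allowed, is decidable. Moreover:
\begin{enumerate}
\item No tower of exponentials of fixed height bounds its complexity.
\item For every fixed sentence and fixed sets of agents and actions, it is in \PTime\ in the size of the model, and for some such choice it is \PTime-hard. If the actions are part of the input, it is NP-hard for some fixed sentence.
\item For each $k\ge1$, it is in $k$\ExpTime\ for sentences with finite grades and block rank at most $k$. Here the sentence and the whole structure are part of the input.
\end{enumerate}
\end{theorem}

\begin{proof}
In a sentence, every temporal operator lies under a quantifier. So the normal form is a Boolean combination of propositions and of sentences $\theta$ that begin with a block. Such a $\theta$ holds iff $\cA_\theta$ accepts the encoding of the assignment from $s_I$ in which all strategies always play one fixed action. That tree is the unwinding of a labeled graph on $\St$, so decidability follows from Lemma~\ref{lem:apt} and (C).

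For item~1, SL is the fragment with single variables and grade $1$, and its model-checking problem is not elementary~\cite{MMPV14}.

For item~2, once $\varphi$, $\Ag$ and $\Ac$ are fixed there are only finitely many possible views. Hence there are only finitely many possible alphabets $\Sigma$ and automata $\cA_\theta$, and (C) takes polynomial time. For hardness, reduce from the evaluation of monotone circuits with binary gates~\cite{Gol77}. The states are the gates, and the output gate is initial. With two actions, agent $\alpha$ picks an argument of each disjunction and agent $\beta$ of each conjunction. The inputs are sinks, labeled $p$ when true. The circuit evaluates to true iff $\Ex{x}\Al{y}(\alpha,x)(\beta,y)(\mathsf{true}\,\Until\,p)$ holds. The last assertion is Proposition~\ref{prop:np}.

For item~3, each $\cA_\theta$ is computed in time $E_k$ and has $E_{k-1}$ priorities. So (C) takes time $E_k^{\,E_{k-1}}$, which is again $E_k$.
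\end{proof}

\section{Conclusion}\label{sec:concl}

Counting strategies up to the continuum needs nothing beyond classical tree automata: there are uncountably many witnesses exactly when a choice between two can be renewed forever, in the sense of Lemma~\ref{lem:split}. That lemma makes no reference to games, so it also reproves the elimination theorem of~\cite{BKR10} for trees of bounded degree. We leave two questions open.
\begin{enumerate}
\item What is the exact complexity for block rank $k$ when infinite grades are allowed? The corresponding question for automatic structures over infinite trees is listed as open in~\cite{WW}.
\item What is the exact complexity for a fixed sentence when the actions are part of the input?
\end{enumerate}

\end{document}
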